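# General Coded Computing with Limited Independence among Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

General coded computing recovers approximate values of a function from the servers that respond in time. Moradi and Maddah-Ali showed that two such schemes, BACC and LeTCC, converge when each of $N$ servers straggles independently with probability $p$. This paper determines how much independence is needed. We assume only that every $t$ servers are independent, with $p$ and the batch size fixed, and with quasi-uniform or Chebyshev mapping points.

For functions with two bounded derivatives and every fixed $t\ge2$, we find the exact order of the worst-case expected squared error. BACC attains its fully independent rate $N^{-2}$ if and only if $t\ge6$. LeTCC attains its fully independent rate $N^{-4}$ if and only if $t\ge10$, and no decoder on the same points has a better order. The lower bounds come from a law with a binomial number of stragglers that maximizes the probability of a run, up to a constant, at every position and every length up to a fixed fraction of $N$.

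For Lipschitz functions and $6\le t\le N$, the worst-case error of BACC is $\Theta(N^{-2}(1+\log^2N/t))$. On quasi-uniform points, BACC is guaranteed to converge in mean square for every continuous function exactly when $t=\Omega(\log^2N)$.

## I. Introduction

Coded computing adds redundancy to a distributed computation so that slow servers, called *stragglers*, can be ignored. Classical schemes recover structured functions, such as polynomials, exactly [2]. General coded computing accepts an approximation and handles unstructured functions. Its two main examples are Berrut Approximate Coded Computing (BACC) [3] and Learning Theoretic Coded Computing (LeTCC) [4].

The worst-case guarantees of these schemes give no convergence when a constant fraction of the servers straggle. Moradi and Maddah-Ali [1] showed that convergence returns when the servers straggle independently. With high probability, the error is $\mathcal O(\log^3N/N^3)$ for LeTCC and $\mathcal O(\log^4N/N^2)$ for BACC. A later paper [5] proves the first rate in expectation. Both analyses rest on the logarithmic length of the longest run of stragglers.

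Real servers share racks, switches and schedulers, so mutual independence of all of them is a strong hypothesis. How far can it be weakened? And is keeping the runs short its only role?

We answer these questions for *$t$-wise independent* stragglers. For functions with two bounded derivatives, the worst-case expected error has the following exact orders.

| $t$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | $\ge10$ |
|---|---|---|---|---|---|
| LeTCC | $N^{-1}$ | $N^{-2}$ | $N^{-3}$ | $N^{-4}\log N$ | $N^{-4}$ |
| BACC | $N^{-1}$ | $N^{-2}\log N$ | $N^{-2}$ | $N^{-2}$ | $N^{-2}$ |

On this class, six-wise independence already gives better rates than [1], [5] obtain from full independence. At a fixed confidence level, pairwise independence does so.

The answer to the second question is no. BACC is also sensitive to the parities of the numbers of responding servers. For Lipschitz functions, it needs $t$ of order $\log^2N$ to reach the rate $N^{-2}$, although order $\log N$ suffices to keep all runs short.

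The closest probabilistic results concern a single window. For fixed $t$ and $p$, the largest probability that $\ell$ bits with a $t$-wise independent law are all ones is $\Theta(\ell^{-\lfloor t/2\rfloor})$. The upper bound is in Benjamini, Gurel-Gurevich and Peled [6], and the lower bound is due to Peled, Yadin and Yehudayoff [7]. The logarithms in the table, and hence the thresholds 6 and 10, require one law that attains this order at all scales together. We construct such a law for every $t$. Its recursive splitting of counts follows the idea of Pătraşcu and Thorup's 3- and 4-independent constructions for linear probing [8].

Section II recalls the schemes, and Section III formulates the problem. Section IV states the results, Section V outlines the arguments, and Appendix A contains the full proofs.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\Omega=[-1,1]$. The second-order Sobolev space is $\mathcal H^2(\Omega)$. Positive constants $c,C$ may change from line to line. They may depend on $p$, on the encoder mapping points and on the constants in Assumption 1. They may depend on $t$ only where $t$ is declared fixed. Throughout, $N$ is sufficiently large.

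## II. Preliminaries

### A. Coded Computing for Straggler Resistance

A master wants $f(x_1),\dots,f(x_K)$. As in [1], we treat scalar $f$. The master fixes encoder mapping points $\alpha_1<\dots<\alpha_K$ in $(-1,1)$ and decoder mapping points $\beta_1<\dots<\beta_N$ in $\Omega$.

1. **Encoding:** The master fits $u_{\rm enc}$ with $u_{\rm enc}(\alpha_k)=x_k$ and sends $u_{\rm enc}(\beta_n)$ to server $n$.
2. **Computing:** With $g:=f\circ u_{\rm enc}$, each server $v$ in the non-straggler set $\mathcal F$ returns $g(\beta_v)$.
3. **Decoding:** The master fits $u_{\rm dec}$ to these values and outputs $u_{\rm dec}(\alpha_k)$ for $k\in[K]$.

We call the points $\beta_v$, $v\in\mathcal F$, *survivors*, and list them as $b_1<\dots<b_{|\mathcal F|}$.

### B. Coded Computing Frameworks for General Functions

BACC decodes with Berrut's interpolant [10]:

$$u_{\rm dec}(z)=\sum_i\frac{(-1)^ig(b_i)}{z-b_i}\Big/\sum_i\frac{(-1)^i}{z-b_i}.\tag{1}$$

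The signs alternate along the survivors, which is what excludes real poles. LeTCC decodes with a smoothing spline:

$$u_{\rm dec}=\operatorname*{argmin}_{u\in\mathcal H^2(\Omega)}\ \frac1{|\mathcal F|}\sum_i\big(u(b_i)-g(b_i)\big)^2+\lambda_{\rm dec}\int_\Omega(u'')^2.\tag{2}$$

For $\lambda_{\rm dec}=0$, this means the natural interpolating spline. We set $u_{\rm dec}=0$ if $\mathcal F=\emptyset$ in BACC, or if $|\mathcal F|\le1$ in LeTCC. The encoders are the Berrut interpolant and the natural interpolating spline of the batch, respectively.

## III. Problem Formulation

Fix $K$, the points $\alpha_k$, and $p=1-q\in(0,1)$. Let $X_n=1$ if server $n$ straggles, and $X_n=0$ otherwise. Let $\mathcal P_t$ be the set of laws under which any $t$ of $X_1,\dots,X_N$ are independent Bernoulli$(p)$ variables. The model of [1] is $t=N$.

With $h:=u_{\rm dec}-g$, the average approximation error of [1] and its worst-case expectation are

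$$\mathcal L_{\mathcal F}(g)=\frac1K\sum_{k=1}^Kh(\alpha_k)^2,\qquad \mathcal R_t(\mathcal G)=\sup_{P\in\mathcal P_t}\ \sup_{g\in\mathcal G}\ \mathrm E_P\,\mathcal L_{\mathcal F}(g).$$

The class $\mathcal G_1$ consists of the $1$-Lipschitz functions on $\Omega$ with $|g|\le1$. The class $\mathcal G_2$ consists of those $g\in\mathcal G_1$ with a $1$-Lipschitz derivative. For a fixed batch, the hypotheses on $f$ in [1] place $g$ in a multiple of $\mathcal G_2$.

Conversely, the batch $x_k=\alpha_k$ gives $u_{\rm enc}(z)=z$ for LeTCC with $K\ge2$ and for BACC with even $K$. Then $g=f$, so our lower bounds are realized by actual computing tasks.

**Assumption 1.** There are a constant $J\ge1$ and a closed interval $U\subseteq\Omega$, both independent of $N$, with every $\alpha_k$ in the interior of $U$, such that:

1. $\beta_{n+1}-\beta_n\le J/N$ for $0\le n\le N$, where $\beta_0=-1$ and $\beta_{N+1}=1$.
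2. All but at most $qN/4$ of $\beta_1,\dots,\beta_N$ lie in $U$, and those in $U$ are at least $1/(JN)$ apart.

This assumption is in force throughout, and it covers both cases in [1]. Quasi-uniform points, whose largest and smallest gaps have bounded ratio, satisfy it with $U=\Omega$. The Chebyshev points $\beta_n=-\cos\frac{(n-1)\pi}{N-1}$ satisfy it with $U=[-\cos\varepsilon,\cos\varepsilon]$ for a small fixed $\varepsilon$.

## IV. Main Results

Put $m=\lfloor t/2\rfloor$ and define

$$\rho_{s,m}(N)=\begin{cases}N^{-m},&m<s,\\ N^{-s}\log N,&m=s,\\ N^{-s},&m>s.\end{cases}$$

**Theorem 1.** *Fix $t\ge2$. For LeTCC with $0\le\lambda_{\rm dec}\le N^{-4}$,*

$$\mathcal R_t(\mathcal G_2)=\Theta(\rho_{4,m}(N)),\qquad\mathcal R_N(\mathcal G_2)=\Theta(N^{-4}).$$

*Both lower bounds hold for every decoder that sees only $\mathcal F$ and the values $g(b_i)$, even if it knows the straggler law.*

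**Theorem 2.** *Fix $t\ge2$. For BACC,*

$$\mathcal R_t(\mathcal G_2)=\Theta(\rho_{2,m}(N)),\qquad\mathcal R_N(\mathcal G_2)=\Theta(N^{-2}).$$

*Both lower bounds hold for the single function $g(z)=1/(3-z)$.*

For Lipschitz functions, such as those arising from ReLU networks, no fixed $t$ gives BACC its full rate.

**Theorem 3.** *For BACC and $6\le t\le N$, with constants independent of $t$,*

$$\mathcal R_t(\mathcal G_1)=\Theta\left(\frac1{N^2}\Big(1+\frac{\log^2N}{t}\Big)\right).$$

The lower bounds for fixed $t$ use the following law.

**Theorem 4.** *Fix $m\ge1$. There are $c_0=c_0(p)>0$ and $c=c(p,m)>0$ such that, for all large $N$, some law in $\mathcal P_{2m+1}$ has both of these properties:*

1. *The number of stragglers is exactly $\mathrm{Bin}(N,p)$ in distribution.*
2. *For every $1\le\ell\le c_0N$, every set of $\ell$ consecutive servers consists entirely of stragglers with probability at least $c\,\ell^{-m}$.*

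The next statement has the high-probability form used in [1].

**Corollary 1.** *Fix $t\ge2$. Let $s=4$ for LeTCC with $\lambda_{\rm dec}\le N^{-4}$, and $s=2$ for BACC. For every law in $\mathcal P_t$, every $g\in\mathcal G_2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal L_{\mathcal F}(g)\le C\,\delta^{-s/m}N^{-s}.$$

*There is $\delta_0>0$ such that this bound is tight, up to the constant, for $N^{-m}\le\delta\le\delta_0$.*

**Corollary 2.** *Consider BACC on quasi-uniform points, and let $2\le t_N\le N$. If $\liminf t_N/\log^2N>0$, then $\sup_{P\in\mathcal P_{t_N}}\mathrm E_P\mathcal L_{\mathcal F}(g)\to0$ for every continuous $g$. Otherwise, there are a continuous $g$ and laws $P_N\in\mathcal P_{t_N}$ with $\limsup\mathrm E_{P_N}\mathcal L_{\mathcal F}(g)=\infty$.*

**Remark 1.** The longest run does not determine the error. Concatenate independent copies of the law in Theorem 4 on blocks of length about $N^{1/(m+1)}$. A run of that order then occurs with constant probability, yet the upper bounds above still apply. Conversely, for $t_N=\lceil2\log_{1/p}N\rceil$, a union bound shows that all runs are shorter than $t_N$ with probability at least $1-1/N$. Yet BACC can diverge on a continuous function, by Corollary 2.

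**Remark 2.** For LeTCC, the master can supply the independence itself. Let $N$ be prime, draw a uniform polynomial $Q$ of degree at most 9 over $\mathbb F_N$, and assign the point $\beta_{Q(n)}$ to server $n$. Suppose that an arbitrary set of at least $qN$ servers, independent of $Q$, responds. By the tenth-moment bound, any $\ell$ given points are all missed with probability $\mathcal O(\ell^{-5})$. The upper bound in Theorem 1 uses no other probabilistic fact. Hence the expected error on $\mathcal G_2$ is $\mathcal O(N^{-4})$, however the servers are correlated.

The lower bounds in this section are worst-case statements for mapping points satisfying Assumption 1. They do not constrain other task assignments, such as replication.

## V. Proof Sketch

**(I) Upper bounds.** We control the error at $\alpha_k$ by a local scale $Z/N$ in place of the largest gap. For LeTCC, a weighted energy estimate of Caccioppoli type gives $|h(\alpha_k)|\le C(Z/N)^2$. For BACC, we separate the numerator and denominator of the error, as Floater and Hormann do [11]. Summing the denominator over many pairs of survivors gives $|h(\alpha_k)|\le CZ/N$. In both cases, a moment bound yields $\Pr(Z>\ell)\le C\ell^{-m}$.

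**(II) Runs at all scales.** We draw the total number of stragglers and distribute it down a tree of intervals. At each vertex, we perturb a hypergeometric law so that one child of an interval of size $n$ fails entirely with probability at least $cn^{-m}$. The perturbation preserves $2m+1$ moments, so no set of $2m+1$ servers can detect it. A dyadic scale $\ell$ then contributes $(\ell/N)^s\ell^{-m}$ to the expected error. When $m=s$, all scales contribute equally, which produces the logarithm.

**(III) Parities.** For Lipschitz $g$, the BACC numerator is a sum of prefix parities with harmonically decaying coefficients. The $j$-th block of $t$ servers away from $\alpha_k$ contributes at most order $1/(j\sqrt t)$, and this order is attained. A $t$-wise independent law can align the signs of most blocks, giving a total of order $\log N/\sqrt t$. The alignment uses the classical fact that fixing the parity of more than $t$ fair bits is invisible to any $t$ of them. Benjamini, Kozma and Romik [9] control residues of partial sums in a related way.

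## Appendix A: Formal Proofs

### A. Estimates on Gaps

Let the law be $2m$-wise independent, and let $W$ be a set of $\ell$ servers. The $2m$-th central moment of $|W\cap\mathcal F|$ equals the binomial one, which is $\mathcal O(\ell^m)$. Markov's inequality gives the standard bound

$$\Pr\big(|W\cap\mathcal F|\le q\ell/2\big)\le C\ell^{-m}.\tag{3}$$

We will meet random variables $Z$ that satisfy

$$0\le Z\le N,\qquad\Pr(Z>\ell)\le C\ell^{-m}\quad\text{for all }\ell\ge1.\tag{4}$$

For such a variable,

$$\mathrm E(Z/N)^s\le CN^{-s}\Big(1+\int_1^N\ell^{s-1-m}\,d\ell\Big)\le C\rho_{s,m}(N).\tag{5}$$

For the lower bounds, let $d_{\mathcal F}$ be the distance from $\alpha_1$ to the nearest survivor, with $d_\emptyset=2$. Fix $0<r_0\le c_0/(3J)$ with $[\alpha_1-r_0,\alpha_1+r_0]\subset U$. For $1/N\le r\le r_0$, at most $3JNr$ mapping points lie within distance $r$ of $\alpha_1$. The law of Theorem 4, which is constructed independently in Part E, therefore satisfies

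$$\Pr(d_{\mathcal F}>r)\ge c(Nr)^{-m},\qquad 1/N\le r\le r_0.\tag{6}$$

Under full independence,

$$\Pr(d_{\mathcal F}>1/N)\ge p^{3J}.\tag{7}$$

### B. Proof of Theorem 1

Fix $\alpha=\alpha_k$ and $g\in\mathcal G_2$. For $|\mathcal F|\ge2$, put $\kappa=|\mathcal F|\lambda_{\rm dec}\le N^{-3}$. The optimality condition for (2) is

$$\int_\Omega(h''+g'')\varphi''+\kappa^{-1}\sum_ih(b_i)\varphi(b_i)=0,\qquad\varphi\in\mathcal H^2(\Omega).\tag{8}$$

Define the measure

$$e=(h'')^2\,dz+\kappa^{-1}\sum_ih(b_i)^2\delta_{b_i}.$$

If $\kappa=0$, we omit both sums. In that case $h(b_i)=0$, and (8) holds for all $\varphi$ that vanish at the survivors.

**Step 1: a bound for every $\mathcal F$.** Taking $\varphi=h$ gives $\|h''\|_{L^2}\le\|g''\|_{L^2}\le\sqrt2$.

The function $h$ has at least two zeros. This is clear if $\kappa=0$. If $\kappa>0$ and $h$ had at most one zero, some affine $\varphi$ would satisfy $\varphi h>0$ away from that zero, contradicting (8).

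Hence $h'$ also has a zero, so $|h'|\le2$ and $|h|\le4$ on $\Omega$. The bound $|h|\le4$ is trivial when $|\mathcal F|\le1$.

**Step 2: a partition around $\alpha$.** Let $\varepsilon=10^{-3}$, let $24J/(\varepsilon N)\le r\le1$, and put

$$R(z)=\sqrt{r^2+(z-\alpha)^2}.$$

Cut $\Omega$ into closed intervals $I$ with $\varepsilon/2\le\int_Idz/R\le\varepsilon$. Since $|R'|\le1$, the function $R$ varies by a factor of at most $e^\varepsilon\le2$ on each $I$. Thus

$$\varepsilon R(z)/4\le|I|\le2\varepsilon R(z),\qquad z\in I.$$

In particular, $|I|\ge6J/N$, so each third of $I$ contains at least $N|I|/(6J)$ mapping points.

Call $r$ *good* if the first and last thirds of every $I$ each contain a survivor. By (3),

$$\Pr(r\text{ is not good})\le C\sum_I(N|I|)^{-m}\le CN^{-m}\int_{\mathbb R}R^{-m-1}\le C(Nr)^{-m}.\tag{9}$$

**Step 3: the error when $r$ is good.** Each survivor $b\in I$ satisfies $h(b)^2\le\kappa\,e(I)\le|I|^3e(I)$. Apply the mean value theorem to survivors in the two outer thirds, and then integrate $h''$ and $h'$. This gives

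$$|h'|\le7|I|^{1/2}e(I)^{1/2},\qquad|h|\le8|I|^{3/2}e(I)^{1/2}\qquad\text{on }I.\tag{10}$$

Let $w=R^{-2}$, $\mathcal E=\int w\,de$ and $\zeta=R(2w'h'+w''h)$. We have $|w'|\le2R^{-3}$ and $|w''|\le6R^{-4}$. By (10), $|\zeta|\le76R^{-2}|I|^{1/2}e(I)^{1/2}$ on $I$, and hence

$$\int_I\zeta^2\le16\cdot76^2\varepsilon^2\int_Iw\,de.$$

Each point lies in at most two intervals, so $\|\zeta\|_{L^2}^2\le32\cdot76^2\varepsilon^2\mathcal E\le\mathcal E/4$.

Now take $\varphi=wh$ in (8). Since $\varphi''=(h''/R+\zeta)/R$,

$$\mathcal E=-\int\frac{h''}R\,\zeta-\int\frac{g''}R\Big(\frac{h''}R+\zeta\Big)\le\frac{\mathcal E}2+\frac32\Big\|\frac{g''}R\Big\|_{L^2}\sqrt{\mathcal E}.$$

Therefore $\mathcal E\le9\int_{\mathbb R}R^{-2}=9\pi/r$. On an interval $I$ containing $\alpha$, we have $R\le2r$ and $|I|\le2\varepsilon r$. Thus $e(I)\le36\pi r$, and (10) gives $|h(\alpha)|\le r^2$.

By Step 1 and (9), the variable $Z=\frac N2|h(\alpha)|^{1/2}$ satisfies (4), where bounded values of $\ell$ are covered by enlarging $C$. Since $h(\alpha)^2=16(Z/N)^4$, the upper bound follows from (5). Full independence is covered by taking $m=5$.

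**Step 4: the lower bound.** We use the standard method of bumps with random signs. Fix a smooth $\phi$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Let $r_j=2^j/N$, for those $j\ge0$ with $r_j\le r_0$. With independent uniform signs $\xi_j$, also independent of $\mathcal F$, set

$$g_\xi(z)=c_1\sum_j\xi_jr_j^2\,\phi\Big(\frac{z-\alpha_1}{r_j}\Big).$$

The second derivatives of the summands are nonzero on disjoint sets, and $\sum_jr_j\le2$. So $g_\xi\in\mathcal G_2$ for a small absolute constant $c_1$.

Given $\mathcal F$, the received values do not depend on the signs $\xi_j$ with $r_j<d_{\mathcal F}$. Averaged over $\xi$, the expected squared error of any decoder at $\alpha_1$ is therefore at least

$$c_1^2\sum_jr_j^4\Pr(d_{\mathcal F}>r_j).$$

By (6), this is at least $cN^{-4}\sum_j2^{(4-m)j}\ge c\rho_{4,m}(N)$. Under full independence, the term $j=0$ and (7) give $cN^{-4}$. In each case, some fixed $\xi$ has error at least the average. ∎

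### C. Proof of Theorem 2

Fix $\alpha=\alpha_k$, and first let $g\in\mathcal G_1$. Suppose that $\mathcal F\ne\emptyset$ and that $\alpha$ is not a survivor. By (1), $h(\alpha)=-\Psi/D$, where

$$\psi(z)=\frac{g(z)-g(\alpha)}{z-\alpha},\qquad\Psi=\sum_i(-1)^i\psi(b_i),\qquad D=\sum_i\frac{(-1)^i}{\alpha-b_i}.$$

On each side of $\alpha$, pair consecutive survivors, moving outward. Write $d<d'$ for the distances of a pair from $\alpha$. The two sides contribute to $D$ with the same sign, so

$$|D|=\sum_{\rm pairs}\Big(\frac1d-\frac1{d'}\Big)+\sum_{\rm unpaired}\frac1d\ \le\ \frac2{\min_i|b_i-\alpha|}.\tag{11}$$

We have $|\psi|\le1$. For points $z,z'$ on the same side of $\alpha$, at distances $d<d'\le2$, the Lipschitz condition gives

$$|\psi(z)-\psi(z')|\le\frac{2(d'-d)}{d'}\le4\Big(\frac1d-\frac1{d'}\Big).\tag{12}$$

Comparing term by term with (11) shows that $|h(\alpha)|\le4$.

**Upper bound.** Put $Z=\min\{N,N/|D|\}$. Set $Z=N$ if $\mathcal F=\emptyset$, and $Z=0$ if $\alpha$ is a survivor. Then, in all cases,

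$$|h(\alpha)|\le(4+|\Psi|)\,Z/N.\tag{13}$$

For $4/q\le\ell\le cN$, the first $\ell$ mapping points to the right of $\alpha$ lie in $U$, within distance $J\ell/N$ of $\alpha$. If more than $q\ell/2$ of them survive, they contain at least $q\ell/8$ pairs. Each pair contributes at least $(JN)^{-1}(J\ell/N)^{-2}$ to (11), so $Z\le8J^3\ell/q$.

By (3), $Z$ satisfies the tail bound in (4) for thresholds between a constant and a fixed fraction of $N$. Monotonicity and $Z\le N$ extend it to all thresholds.

If $g\in\mathcal G_2$, then $\psi(z)=\int_0^1g'(\alpha+y(z-\alpha))\,dy$ is $\frac12$-Lipschitz. Pairing consecutive terms gives $|\Psi|\le2$. The upper bounds now follow from (13) and (5).

**Lower bound.** Take $\alpha=\alpha_1$ and $g(z)=1/(3-z)$, which lies in $\mathcal G_2$. Then $\psi=g(\alpha)g$ is positive, with $\psi'\ge1/64$.

Now pair the survivors starting from the rightmost one. All pairs, and any unpaired term, contribute to $\Psi$ with the same sign. If $|\mathcal F|\ge qN/2$, at least $qN/8-1$ pairs lie in $U$, and each contributes at least $1/(64JN)$. Hence $|\Psi|\ge c$, and (11) gives

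$$|h(\alpha_1)|\ge c\,d_{\mathcal F}\qquad\text{whenever }|\mathcal F|\ge qN/2.\tag{14}$$

Under the law of Theorem 4, $|\mathcal F|$ is binomial, so this condition fails with probability at most $e^{-cN}$. By (6),

$$\mathrm E\,h(\alpha_1)^2\ge c\int_{1/N}^{r_0}r(Nr)^{-m}\,dr-Ce^{-cN}\ge c\rho_{2,m}(N).$$

Under full independence, (7) and (14) give $cN^{-2}$. ∎

### D. Proof of Theorem 3

Keep the notation of Part C. Let $\sigma_n=(-1)^{|\mathcal F\cap[n]|}$ with $\sigma_0=1$, and let $\psi_n=\psi(\beta_n)$, with $\psi_n=0$ if $\beta_n=\alpha$. Then

$$\Psi=\sum_{n\in\mathcal F}\sigma_n\psi_n=\frac12\sum_{n=1}^N(\sigma_n-\sigma_{n-1})\psi_n.$$

**Upper bound.** With $a_n=\psi_n-\psi_{n+1}$, summation by parts gives

$$|\Psi|\le1+\frac12\Big|\sum_{n=1}^{N-1}a_n\sigma_n\Big|.$$

Let $\beta_{n_0}\le\alpha<\beta_{n_0+1}$. Assumption 1 gives $|\beta_n-\alpha|\ge c(|n-n_0|-1)/N$. Together with (12) and $|\psi|\le1$, this yields

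$$|a_n|\le\frac C{1+|n-n_0|}.\tag{15}$$

For $6\le t\le9$, it suffices to use $|\Psi|\le C\log N$ in (13), along with (5) for $s=2$ and $m=3$.

For $t\ge10$, split $[N-1]$ into blocks of $t$ consecutive indices, the last possibly shorter. On a block $W$ that starts at $n+1$, we have $\sigma_{n+i}=\sigma_n\tau_i$, where

$$\tau_i=\prod_{j=1}^i(2X_{n+j}-1).$$

Within the block, these factors are independent, with mean $\theta=p-q\in(-1,1)$. Thus $\eta_i=\tau_i-\theta\tau_{i-1}$ are martingale differences bounded by $2$, and

$$\sum_ia_{n+i}\tau_i=\sum_ia_{n+i}\theta^i+\sum_j\Big(\sum_{i\ge j}\theta^{i-j}a_{n+i}\Big)\eta_j.$$

Write $a_W$ for the restriction of $a$ to $W$. The first sum on the right has size at most $C\|a_W\|_2$. The coefficients of the $\eta_j$ have Euclidean norm at most $\|a_W\|_2/(1-|\theta|)$. Since $|\sigma_n|=1$, Azuma's inequality bounds the $L^4(P)$ norm of the block's contribution by $C\|a_W\|_2$.

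By (15), $\|a_W\|_2\le C$ for the block containing $n_0$ and its two neighbors. For a block $j\ge2$ places away, $\|a_W\|_2\le C/(j\sqrt t)$. The triangle inequality gives

$$\|\Psi\|_{L^4(P)}\le C\big(1+\log N/\sqrt t\big).$$

Also, $\mathrm EZ^4\le C$, by (5) with $m=5$. Applying the Cauchy–Schwarz inequality to (13) proves the upper bound.

**Lower bound.** Theorem 2 gives $\mathcal R_t(\mathcal G_1)\ge\mathcal R_N(\mathcal G_2)\ge cN^{-2}$, which settles the case $t>\sqrt N$. The following construction works for all $2\le t\le\sqrt N$. Take $\alpha=\alpha_1$.

*The function.* Let $\pi_0=2\min\{p,q\}$ and $A=\lceil8/\pi_0\rceil$. At least $cN$ mapping points lie in $(\alpha+1/N,\alpha+r_0/2]$. Starting from the left, group their servers into $M\ge c\sqrt N$ consecutive *frames*, ignoring any remainder. Each frame consists of a *buffer* of $At$ servers, followed by a *signal block* of $t$ consecutive pairs. Mark the second server of every pair.

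Let $g$ be piecewise linear, with value $1/(JN)$ at the marked points and value $0$ at all other mapping points and at $\pm1$. Then $g\in\mathcal G_1$ and $g(\alpha)=0$. Moreover, $\psi_n\ge c/(jt)$ for marked $n$ in frame $j$, and $\psi_n=0$ for unmarked $n$.

Let $n_j$ be the last index of buffer $j$. Then

$$\Psi=\sum_{j=1}^M\sigma_{n_j}Y_j,\qquad Y_j=\sum_{n\in\mathcal F\cap(\text{signal block }j)}\frac{\sigma_n}{\sigma_{n_j}}\,\psi_n,$$

and $Y_j$ depends only on the bits of signal block $j$.

*The law.* Independently declare each buffer server *free* with probability $\pi_0$. Give each free server a fair bit, and give every other buffer server the more likely value of a Bernoulli$(p)$ variable. Give all servers outside the buffers independent Bernoulli$(p)$ bits. So far, the law is fully independent.

Call a buffer *active* if it has more than $t$ free servers. The expected number of free servers is at least $8t$, so a buffer is active with probability at least $3/4$, by Chebyshev's inequality. Going from left to right, reset the last free bit of each active buffer so that $\sigma_{n_j}=\operatorname{sgn}Y_j$, where $\operatorname{sgn}0=1$.

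The resulting law lies in $\mathcal P_t$. To see this, condition on the set of free servers and on the bits of all other servers. Given also the earlier buffers, the free bits of an active buffer are uniform on a parity class. Any $t$ of them are therefore uniform. The free bits of an inactive buffer are uniform as well. By the chain rule, any $t$ bits have the same joint law as before the resets.

*The error.* Condition on the number of survivors in each pair of signal block $j$. In the pairs with exactly one survivor, its position is uniform, independently across pairs. The positions do not affect the parities seen by other pairs.

Thus $Y_j$ is a constant plus a sum of $G\sim\mathrm{Bin}(t,2pq)$ independent signs, with coefficients of size at least $c/(jt)$. By symmetry, Khintchine's inequality and $\sqrt G\ge G/\sqrt t$,

$$\mathrm E|Y_j|\ge\frac c{jt}\,\mathrm E\sqrt G\ge\frac c{j\sqrt t}.$$

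The event $H=\{d_{\mathcal F}>1/N\}$ depends only on bits outside the frames and has probability at least $p^{3J}$. The event $H$, the activity of buffer $j$, and $Y_j$ are independent. An active frame contributes $|Y_j|$ to $\Psi$, and an inactive frame contributes at least $-|Y_j|$. Hence

$$\mathrm E[\Psi\mid H]\ge\frac12\sum_{j=1}^M\mathrm E|Y_j|\ge\frac{c\log N}{\sqrt t}.$$

On $H$, (11) gives $|h(\alpha_1)|\ge|\Psi|/(2N)$. By Jensen's inequality,

$$\mathrm E\,h(\alpha_1)^2\ge\frac{c\log^2N}{tN^2},\qquad\text{where }\|g\|_\infty=\frac1{JN}.\tag{16}$$

Together with the bound $cN^{-2}$, this completes the proof. ∎

### E. Proof of Theorem 4

Let $B=\lceil8/\min\{p,q\}\rceil$. Call a count $S$ *typical for $n$* if $pn/2\le S\le n-qn/2$.

**Lemma 1.** *There are $n_*$ and $c>0$, depending only on $p$ and $m$, with the following property. Let $n\ge n_*$, let $a\in\{\lfloor n/B\rfloor,\lceil n/B\rceil\}$, and let $S$ be typical for $n$. Let $Y$ count the ones in $a$ fixed positions of a uniformly random $n$-bit string with $S$ ones. Then some variable $Y'$ on $\{0,\dots,a\}$ has the same first $2m+1$ moments as $Y$, and $\Pr(Y'=a)\ge cn^{-m}$.*

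*Proof.* Put $\mu=aS/n$, so that $\mu\ge cn$ and $a-\mu\ge cn$. If $\pi_j$ is the mass function of $\mathrm{Bin}(j,S/n)$, then

$$\Pr(Y=y)=\frac{\pi_a(y)\,\pi_{n-a}(S-y)}{\pi_n(S)}.$$

The ratio $S/n$ stays in a compact subset of $(0,1)$. By Stirling's formula, all three factors are $\Theta(n^{-1/2})$ when $|y-\mu|\le(2m+1)\sqrt n$. In that range, $\Pr(Y=y)\ge cn^{-1/2}$.

Let $L=\lfloor\sqrt n\rfloor$. For each integer $0\le u<L$, consider the $2m+3$ points

$$\Gamma_u=\{0,a\}\cup\{\lfloor\mu\rfloor+u+jL:0\le j\le2m\}.$$

Define a signed measure on $\Gamma_u$ by

$$\nu_u(y)=\prod_{y'\in\Gamma_u\setminus\{y\}}\frac1{y-y'}.$$

These are the weights of a divided difference of order $2m+2$. They annihilate all polynomials of degree at most $2m+1$.

At $y=0$ and at $y=a$, the product has an even number of factors of equal sign. Both weights are therefore at least $n^{-2m-2}$. At each remaining point,

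$$|\nu_u(y)|\le Cn^{-2}L^{-2m}\le Cn^{-m-2}.$$

These remaining points lie within $(2m+1)\sqrt n$ of $\mu$, and they are distinct for different $u$.

Add $\gamma n^{m+3/2}\sum_u\nu_u$ to the law of $Y$. This preserves the total mass and the first $2m+1$ moments. Each point near $\mu$ changes by at most $C\gamma n^{-1/2}$, so the result is nonnegative for a small constant $\gamma>0$. Its mass at $a$ is at least $\gamma Ln^{-m-1/2}\ge\gamma n^{-m}/2$. ∎

Enlarge $n_*$ so that $n_*\ge B$ and two further conditions hold for $n\ge n_*$. First, $a\le\min\{S,n-S\}$ for typical $S$. Second, a $\mathrm{Bin}(n,p)$ count is typical with probability at least $1/2$.

**Construction.** Form a tree with root $[N]$. Split each interval of size $n\ge n_*$ into $B$ subintervals of sizes $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$. Smaller intervals are leaves.

For a vertex $V$ and $0\le S\le|V|$, we define a law $Q_{V,S}$ on strings indexed by $V$ with exactly $S$ ones. At a leaf, it is uniform. At any other vertex:

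1. Choose a child $V'$ uniformly. Draw its count $y$ from the law of $Y'$ if $S$ is typical for $|V|$, and from the hypergeometric law of $Y$ otherwise.
2. Place the remaining $S-y$ ones uniformly in $V\setminus V'$, and keep only the resulting counts of the other children.
3. Fill the children independently and recursively, given their counts.

Step 2 is feasible by the choice of $n_*$. Start at the root with $S\sim\mathrm{Bin}(N,p)$, which gives property 1.

**Independence.** We claim that, for $T\subseteq V$ with $|T|\le2m+1$, the expectation of $\prod_{i\in T}X_i$ under $Q_{V,S}$ equals its expectation under the uniform law with $S$ ones.

By induction, we may replace the laws of the children by uniform laws. Given $V'$ and $y$, the strings on $V'$ and $V\setminus V'$ are then independent and uniform with their respective counts. The conditional expectation is

$$\frac{(y)_i}{(|V'|)_i}\cdot\frac{(S-y)_j}{(|V|-|V'|)_j},\qquad i=|T\cap V'|,\quad j=|T\setminus V'|,$$

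where $(x)_i$ is the falling factorial. This is a polynomial in $y$ of degree at most $2m+1$. We may therefore replace $Y'$ by $Y$, which produces the uniform law and proves the claim.

Averaging over the binomial count at the root gives $\mathrm E\prod_{i\in T}X_i=p^{|T|}$. So the law lies in $\mathcal P_{2m+1}$.

**Runs.** The bits are pairwise independent. By Chebyshev's inequality, with $n_*$ chosen large enough, every non-leaf vertex $V$ has a typical count with probability at least $1/2$. Each given child of $V$ therefore consists entirely of stragglers with probability at least $c|V|^{-m}/(2B)$.

Finally, apply an independent uniform cyclic shift to the string. This preserves property 1 and membership in $\mathcal P_{2m+1}$.

Set $c_0=1/(3B)$. For $n_*\le\ell\le c_0N$, let $j\ge1$ be the largest integer with $N/B^j\ge3\ell$. The vertices of depth $j$ partition $[N]$ and have size at least $3\ell$. Their parents have size at most $3B^2\ell$.

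A fixed window of length $\ell$ falls inside a single shifted vertex of depth $j$ with probability at least $2/3$. Given such a shift, the window consists of stragglers with probability at least $c\ell^{-m}$. A window shorter than $n_*$ is contained in one of length $n_*$, so it is covered by decreasing $c$. ∎

### F. Proof of Corollary 1

Parts B and C give $h(\alpha_k)^2\le C(Z_k/N)^s$, where each $Z_k$ satisfies (4). A union bound over $k$, with $\ell=(CK/\delta)^{1/m}$, proves the upper bound.

For tightness, use the law of Theorem 4 and put $r=c_2\delta^{-1/m}/N$. Choose $c_2\le r_0$ small, and set $\delta_0=c_2^m$. For $N^{-m}\le\delta\le\delta_0$, we have $1/N\le r\le r_0$, and (6) gives $\Pr(d_{\mathcal F}>r)\ge2\delta$.

For LeTCC, take $g(z)=c_1r^2\phi((z-\alpha_1)/r)$. When $d_{\mathcal F}>r$, the decoder outputs zero, so $|h(\alpha_1)|=c_1r^2$. For BACC, (14) gives $|h(\alpha_1)|\ge cr$ with probability at least $2\delta-e^{-cN}$. In both cases, $\mathcal L_{\mathcal F}(g)\ge c\,\delta^{-s/m}N^{-s}$ with probability greater than $\delta$. ∎

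### G. Proof of Corollary 2

Suppose that $t_N\ge c\log^2N$ for large $N$. Let $g$ be continuous, and let $\omega_N$ be its modulus of continuity at $J/N$. Let $\tilde g$ be its piecewise linear interpolant at $\beta_1,\dots,\beta_N$, extended by constants to $\Omega$.

Since $U=\Omega$, the function $\tilde g$ is $JN\omega_N$-Lipschitz. Also, $\|\tilde g\|_\infty\le\|g\|_\infty$ and $\|g-\tilde g\|_\infty\le\omega_N$. The decoder gives the same output for $g$ and $\tilde g$. By linearity and Theorem 3,

$$\sup_{P\in\mathcal P_{t_N}}\mathrm E_P\,\mathcal L_{\mathcal F}(g)\le C\big(\omega_N^2+\|g\|_\infty^2N^{-2}\big)\to0.$$

Otherwise, $t_N/\log^2N\to0$ along a subsequence. Along it, let $P_N$ be the law constructed in Part D. For all other $N$, take the fully independent law.

Each map $g\mapsto(\mathrm E_{P_N}h(\alpha_1)^2)^{1/2}$ is a continuous seminorm on $C(\Omega)$. By (16), its norm along the subsequence is at least $c\log N/\sqrt{t_N}$, which tends to infinity. The uniform boundedness principle gives a single continuous $g$ on which these seminorms are unbounded. ∎
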